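# The Limits of Transfer by Local Scores: Minimax Regret $1-R/N$ in Games with Many Actions

Claude

*Autonomous unpublished manuscript*

## Abstract

For a single agent, a softmax over the correct utility is nearly optimal in every decision problem, so weights learned once can be reused. The conditional inverse correlated equilibrium method of Waugh, Ziebart and Bagnell reuses weights across games in the same way. It scores each outcome from the payoffs at that outcome and at its unilateral deviations, and then normalizes.

We determine how rational such a predictor can be. Consider $N$-player games with known payoffs in $[0,1]$, and let an outcome's score be an arbitrary function of the payoffs reachable by changing at most $R$ players' actions, where $1\le R\le N$. As the number of actions grows, the best achievable worst-case regret tends to exactly $1-R/N$. The lower bound holds in constant-sum games. The failure also occurs on the training distribution. If $R\le\rho N$ and the number of actions exceeds a constant depending only on $\rho$, then one distribution over games forces regret $1-27\rho$ on every such predictor, except with probability exponentially small in $N$. Avoiding this takes $\Omega(\rho N)$ bits of information computed separately for each game.

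## 1 Introduction

A model of purposeful behavior is most useful when it applies to situations that were never observed. With one agent this is easy to arrange. If the utility $u$ is known and there are $A$ actions, then choosing $a$ with probability proportional to $e^{\beta u(a)}$ loses at most $(\ln A)/\beta$ in every decision problem. Each action is scored separately, and normalization does the optimizing.

Waugh, Ziebart and Bagnell (2013) carry this form of model over to games. Their maximum entropy inverse correlated equilibrium (MaxEnt ICE) predicts

$$\hat\sigma(a)\;\propto\;\exp\Big(-\sum_{f\in\Phi}\langle r_f(a),\theta_f\rangle\Big),\tag{1}$$

where $r_f(a)$ is the change in a player's utility features when it applies the deviation $f$ at the outcome $a$.

They offer two ways to predict play in a new game. The first shares deviations across games, learns $\theta$ once, and evaluates (1) on the new game's features. It controls regret averaged over games, for deviations fixed before the game is drawn. The second seeks low regret in the new game itself, but solves a new optimization problem for each such game. We ask whether fixed weights could give low regret in each game, perhaps with a nonlinear score or with richer features.

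There is some reason for hope, because normalization is a global operation. For example, a score that heavily penalizes every profitable deviation concentrates on the pure equilibria of any game that has one. We therefore allow scores to be arbitrary functions of the payoffs reachable by deviations of up to $R$ of the $N$ players. The model (1) has $R=1$. For payoffs in $[0,1]$ and $R\ge1$, we prove three results.

1. **The exact limit.** With sufficiently many actions, every such model has regret at least $1-R/N-\delta$ in some constant-sum game, for any fixed $\delta>0$. A simple model has regret at most $1-R/N$ in every game (Theorem 1).
2. **Failure on average.** If $R\le\rho N$, a number of actions depending only on $\rho$ suffices to force regret $1-27\rho$ on almost every game from one fixed distribution (Theorem 2). Training on that distribution does not help. Neither does a choice, made after seeing the game, among fewer than $A^{\rho N/10}$ models.
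3. **Two actions.** If $A=2$ and $R=o(N)$, no such model improves by a constant on the worst-case regret $1/2$ of fair coin flips (Theorem 3).

The utilities are known throughout, so no amount of data removes these obstacles. We review related work and define the model before stating the results.

## 2 Related Work

Three communities have studied questions close to ours.

In machine learning, inverse optimal control transfers behavior through a learned utility (Abbeel and Ng, 2004; Ziebart et al., 2008). Ortiz, Schapire and Kakade (2007) give a log-linear form for the maximum entropy correlated equilibrium of a known game, with weights that depend on that game. The closest work is that of Waugh, Ziebart and Bagnell (2013), who share such weights across games. More recently, Marris et al. (2022) train a network that reads the whole payoff tensor and outputs the weights. Duan, Ma and Deng (2023) show that symmetry can prevent equivariant approximators from reaching particular equilibria. Our bounds assume no symmetry, and they exclude every approximate equilibrium.

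Algorithmic game theory has lower bounds for other restrictions. Hart and Mas-Colell (2003) rule out convergence to Nash equilibrium for a class of dynamics in which players see only their own payoffs. Hart and Nisan (2018) prove that a deterministic algorithm needs $2^{\Omega(N)}$ payoff queries to find a $1/2$-correlated equilibrium with two actions. That bound does not apply here, since a normalizing constant depends on every payoff. Conversely, a query algorithm may inspect distant outcomes, which our scores may not. Lower bounds on support size (Arieli and Babichenko, 2017; Soleymani et al., 2026) do not apply either, since (1) has full support.

Distributed computing studies what can be decided from a local view. Kuhn, Moscibroda and Wattenhofer (2016) obtain lower bounds by making a small, important set of vertices look like a much larger set. Our proofs use the same principle. Here the scores may have unbounded ratios and are normalized globally. Moreover, when $2R\ge N$ any two views overlap, so copies of a view cannot be planted independently.

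We also borrow three smaller ideas. Averaging over deviations to certify high regret is the dual viewpoint of Hart and Schmeidler (1989). Tournaments in which every small set is dominated were used to build hard games by Anbalagan et al. (2013). Lemma 3 adapts the induction behind Sauer's lemma (Sauer, 1972). We know of no earlier regret lower bound for normalized local scores.

## 3 Preliminaries

### Notation

Write $[A]=\{1,\dots,A\}$. The Hamming distance is $\operatorname{dist}$, and $B(a,R)$ is the set of points within distance $R$ of $a$. For a function $F$ and a set $E$, we write $F(E)=\sum_{a\in E}F(a)$.

### Game Theory

There are $N\ge2$ players with $A$ actions each. The set of **outcomes** is $\mathcal A=[A]^N$, and a **game** is a map $u:\mathcal A\to[0,1]^N$. In the language of inverse equilibrium, there is one utility feature and its true weight is $1$. When payoffs lie in $\{0,1\}$, a player who receives $1$ **wins**.

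The **external regret** of a distribution $\sigma$ over outcomes is

$$\operatorname{Regret}^u(\sigma)=\max_{i,\;z\in[A]}\ \mathbb E_{a\sim\sigma}\big[u_i(z,a_{-i})-u_i(a)\big].$$

The **swap regret** replaces $z$ by $f(a_i)$ and maximizes over all $f:[A]\to[A]$. It is at least the external regret, and it is zero exactly at the **correlated equilibria**. We prove lower bounds for external regret and matching upper bounds for swap regret.

### Score Models

**Definition 1.** A **score model of radius $R$** assigns a number $F^u(a)\ge0$ to each game $u$ and outcome $a$, so that

- $F^u(\mathcal A)>0$ for every $u$, and
- $F^u(a)=F^v(a)$ whenever $u$ and $v$ agree on $B(a,R)$.

Its **prediction** in the game $u$ is $\sigma_F^u(a)=F^u(a)/F^u(\mathcal A)$.

A score may depend on $N$, on $A$, on the names of the actions, and on all players' payoffs in the ball. It need not be continuous or computable.

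The model (1) with fixed weights has radius $1$ for any shared set of unilateral deviations. Allowing deviations by coalitions of size $R$ gives radius $R$. So does a network with $R$ layers, each pooling along single players' action axes, followed by a softmax over outcomes. Features computed from the entire game fall outside the definition.

A **relabeling** is a tuple $\tau=(\tau_1,\dots,\tau_N)$ of permutations of $[A]$. It acts on games by $(\tau u)(\tau a)=u(a)$. A model is **symmetric** if $F^{\tau u}(\tau a)=F^u(a)$ for all $\tau$, $u$ and $a$.

**Lemma 1.** *Suppose a model of radius $R$ has external regret at most $\varepsilon$ on a class of games closed under relabeling. Then so does some symmetric model of radius $R$.*

*Proof.* The model $\bar F^u(a)=\sum_\tau F^{\tau u}(\tau a)$ is symmetric and has radius $R$. Its prediction is a mixture of the distributions $a\mapsto\sigma_F^{\tau u}(\tau a)$. Each has regret at most $\varepsilon$ in $u$, and regret is convex. ∎

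## 4 Behavior Transfer to a Matrix Game

We begin with the regret that a score model can guarantee in every game.

**Theorem 1.** *Let $1\le R\le N$.*

*(a) For every $A$, some score model of radius $R$ has swap regret at most $1-R/N$ in every game.*

*(b) For every $\delta\in(0,1)$ there is $A_0=(N/\delta)^{O(N^2)}$ with the following property. If $A\ge A_0$, then every score model of radius $R$ has external regret greater than $1-R/N-\delta$ in some constant-sum game with payoffs in $\{0,1\}$.*

The model in (a) picks $R$ players at random, lets the others act uniformly, and has the chosen players play an equilibrium among themselves. Its scores already sum to one. With many actions, therefore, normalization adds nothing in the worst case.

For the model (1), the lower bound tends to $1-1/N$, which is $1/2$ already in two-player constant-sum games. At the other extreme, a model that sees deviations by all players but one still has worst-case regret tending to at least $1/N$.

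The idea behind (b) is to show that a better model would have unbounded scores on a finite class of games. We take a game and a block of outcomes whose total score is as large as possible. Without changing any payoff visible from the block, we give each player a few actions that almost always win. To keep its regret low, the model must assign a comparable score to outcomes using these actions. We then create many disjoint copies of those outcomes that the model cannot tell apart, which yields a block with a larger score.

The main work lies in making the overlapping views of the copies consistent. The Appendix gives the construction.

## 5 Behavior Transfer in Parameterized Matrix Games

Theorem 1 chooses the game after the model, and it needs many actions. In this section we remove these two limitations at the cost of a constant factor.

### 5.1 A Hard Distribution over Games

**Theorem 2.** *For every $\rho\in(0,1/27)$ there is $A_1(\rho)$ with the following property. If $A\ge A_1(\rho)$ and $1\le R\le\rho N$, then there is a distribution $\xi$ over games with payoffs in $\{0,1\}$ such that every score model $F$ of radius $R$ satisfies*

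$$\Pr_{u\sim\xi}\big[\operatorname{Regret}^u(\sigma^u_F)\ge1-27\rho\big]\ \ge\ 1-A^{-\rho N/10}.$$

To sample from $\xi$, we draw a base game and plant in it many views taken from other, independent base games. The model is very likely to score the planted views far above the region where equilibrium play lies. The details are in the Appendix.

**Corollary 1.** *In the setting of Theorem 2, train conditional MaxEnt ICE with shared unilateral deviations on any number of games from $\xi$, each demonstrated by an exact correlated equilibrium. On a fresh game from $\xi$, the prediction (1) has external regret at least $1-27\rho$ with probability at least $1-A^{-\rho N/10}$.*

Indeed, once the training data are fixed, the learned weights define a model of radius $1$.

This is consistent with the guarantee of Waugh, Ziebart and Bagnell, which concerns deviations chosen before the game is drawn. In Corollary 1 the deviating player knows which game is being played.

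### 5.2 Adapting the Model at Test Time

A predictor could inspect the whole game and then choose its weights. A union bound in Theorem 2 shows how much freedom that choice needs.

**Corollary 2.** *In the setting of Theorem 2, consider any family of fewer than $A^{\rho N/10}$ score models of radius $R$. In some game, all of them have external regret at least $1-27\rho$. Hence guaranteeing smaller regret requires at least $(\rho N/10)\log_2A$ bits of game-specific parameters.*

For comparison, sample $O(\log(NA)/\varepsilon^2)$ outcomes from an equilibrium. By Hoeffding's inequality, their empirical distribution has external regret at most $\varepsilon$ with positive probability (Althöfer, 1994; Lipton and Young, 1994). Listing them takes $O(N\log A\,\log(NA)/\varepsilon^2)$ bits, and the resulting score reads no payoffs. For fixed $\rho$ and $A$, Corollary 2 is therefore tight up to a factor $O(\log N)$.

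## 6 Games with Two Actions

With two actions per player, the uniform distribution has swap regret at most $1/2$ in every game. A radius sublinear in $N$ cannot improve on this by a constant.

**Theorem 3.** *For every $\delta\in(0,1/2)$ there is $\gamma>0$ with the following property. If $A=2$ and $1\le R\le\gamma N$, then every score model of radius $R$ has external regret greater than $1/2-\delta$ in some game with payoffs in $\{0,1\}$.*

Its proof, the last in the Appendix, is the simplest instance of the copying argument.

## 7 Conclusion

Scoring outcomes locally and normalizing transfers optimal behavior for one agent, but it does not transfer equilibrium behavior in general games. With many actions, seeing the deviations of $R$ players is worth exactly as much, in the worst case, as letting $R$ random players act rationally. These results concern regret on constructed games. They do not rule out good predictions on structured families such as routing or market entry.

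Two questions remain open. The first is the exact trade-off between radius and regret for a fixed number of actions, or on the hardest distribution over games. The second is whether a score can succeed by making a few deterministic queries to distant payoffs. A negative answer would extend the theorem of Hart and Nisan to algorithms that receive normalization for free.

## Appendix

### Proof of Theorem 1(a)

Fix a set $S$ of $R$ players and the actions $a_{-S}$ of the others. This induces a game among the players in $S$. Let $q_{S,a_{-S}}$ be a correlated equilibrium of the induced game, chosen as a function of that game alone. Set

$$F^u(a)=\binom NR^{-1}A^{R-N}\sum_{|S|=R}q_{S,a_{-S}}(a_S).$$

This model has radius $R$. It is the law of the outcome obtained by drawing $S$ and $a_{-S}$ uniformly and then drawing $a_S\sim q_{S,a_{-S}}$.

Condition on $S$ and $a_{-S}$. A swap deviation by player $i$ gains at most $0$ in expectation if $i\in S$, and at most $1$ otherwise. The second case has probability $1-R/N$. ∎

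### Proof of Theorem 1(b)

Call a game with payoffs in $\{0,1\}$ a *contest* if exactly $R$ players win at every outcome. Contests are constant-sum. To *award* an outcome to a set of at most $R$ players means that those players win, together with as many of the lowest-numbered other players as are needed to make $R$ winners.

Put $\eta=\delta/2$. Suppose that a model $F$ of radius $R$ has regret at most $1-R/N-2\eta$ in every contest. By Lemma 1 we may assume that $F$ is symmetric.

**Step 1: parameters.** Let $p=\lceil3N/\eta\rceil$. A *veto* is a pair $(\ell,\kappa)\in\{0,1\}\times[p]^N$, and $\ell$ is its *level*. A *label* is a pair $(r,V)$, where $r\in\{0,1,2\}$ is a *rank* and $V$ is a set of at most $2-r$ vetoes. The number $L$ of labels is at most $3(2p^N+1)^2$. Set

$$M=\big\lceil2(pL)^N/\eta\big\rceil,\qquad A_0=p^{N+1}LM^2=p^{O(N^2)}.$$

Give each action $x$ of each player a *hat* $h(x)\in[p]$ and a *guess* $g(x)\in[p]^N$. Since $A\ge A_0$, we can do this so that each player has at least $LM^2$ actions with each combination of hat and guess.

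Player $j$ is *exposed* at $a$ if $g(a_i)_j=h(a_j)$ for some player $i$, possibly $i=j$. The outcome is *settled* if at least $N-R$ players are exposed. Let $\mathcal C$ be the class of contests that award every settled outcome to its unexposed players. This class is finite and nonempty.

**Step 2: an extremal game.** For $\pi\in[p]^N$, let $H_\pi$ be the set of outcomes whose vector of hats is $\pi$. Choose $u\in\mathcal C$ and $\pi$ to maximize

$$W=F^u(H_\pi).$$

Then $W>0$. We will find a game in $\mathcal C$ and a vector of hats with a larger value.

Let $B_\pi$ be the set of outcomes whose hats agree with $\pi$ in at least $N-R$ places. It contains $B(a,R)$ for every $a\in H_\pi$. Call an action *marked* if its guess is $\pi$. By the definition of exposure,

$$\text{every outcome in }B_\pi\text{ that contains a marked action is settled.}\tag{2}$$

**Step 3: a second game.** For each player, each hat $h$ and each label $(r,V)$, give that label to $M^{2-r}$ of the player's marked actions with hat $h$. There are enough actions to do this disjointly. Give all remaining actions the label $(0,\emptyset)$.

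A veto is *present* at $a$ if it belongs to the label of some $a_j$. The *effective rank* of player $i$ at $a$ is the minimum of

- the rank of $a_i$, and
- the levels $\ell$ of all present vetoes $(\ell,\kappa)$ with $\kappa_i=h(a_i)$.

Let $P_t(a)$ be the set of players whose effective rank is at least $t$. The *rank rule* awards $a$ to $P_1(a)$ if $|P_1(a)|\le R$. Otherwise it awards $a$ to $P_2(a)$ if $|P_2(a)|\le R$, and otherwise to the empty set.

Let $u'$ equal $u$ on $B_\pi$ and on all settled outcomes, and let it follow the rank rule elsewhere. Then $u'\in\mathcal C$, and locality gives

$$F^{u'}(\mathcal A)\ge F^{u'}(H_\pi)=W.\tag{3}$$

By (2), every unsettled outcome containing a marked action follows the rank rule.

**Step 4: the model must use actions of rank 2.** Let $Z$ be the set of outcomes with at least $R$ actions of rank $2$. Let $z_{i,h}$ be the unique action of player $i$ with rank $2$ and hat $h$. It is marked and carries no veto.

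Fix $a\notin Z$ and a player $i$. Draw $h$ uniformly from $[p]$, and let $o=(z_{i,h},a_{-i})$. The guesses and vetoes at $o$ do not depend on $h$. At most $N$ values of $h$ leave $i$ exposed, and at most $2(N-1)$ values match the $i$th coordinate of a present veto. So with probability at least $1-3N/p\ge1-\eta$, player $i$ is unexposed and has effective rank $2$.

In that event $i$ wins at $o$. If $o$ is settled, this is because $i$ is unexposed. Otherwise the rank rule applies, $i\in P_2(o)\subseteq P_1(o)$, and $|P_2(o)|\le R$ because $a\notin Z$.

Let $\sigma=\sigma_F^{u'}$. The average payoff at every outcome is $R/N$. Averaging the deviations over $i$ and $h$ gives

$$1-\frac RN-2\eta\ \ge\ \operatorname{Regret}^{u'}(\sigma)\ \ge\ (1-\eta)\big(1-\sigma(Z)\big)-\frac RN.$$

Hence $\sigma(Z)\ge\eta$, and (3) gives $F^{u'}(Z)\ge\eta W$.

Partition $Z$ according to the hats and labels of all $N$ actions. There are at most $(pL)^N$ cells, so some cell $C=\prod_iC_i$ satisfies

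$$F^{u'}(C)\ge\eta W/(pL)^N.\tag{4}$$

Here $C_i$ is the set of actions of player $i$ with a given hat $\kappa_i$ and a given label $(r_i,V_i)$. Write $\kappa=(\kappa_1,\dots,\kappa_N)$.

**Step 5: copying the cell.** Let $S=\{i:r_i>0\}$. Since $C\subseteq Z$, we have $|S|\ge R$. Put

$$\ell=\begin{cases}1&\text{if }|S|=R,\\0&\text{if }|S|>R.\end{cases}$$

If $|S|=R$, then every player in $S$ has $r_i=2$. So in both cases $\ell<r_i$ for all $i\in S$.

For $i\in S$, the pair $(\ell,\,V_i\cup\{(\ell,\kappa)\})$ is therefore a label. It is carried by $M^{2-\ell}\ge M\cdot M^{2-r_i}=M|C_i|$ marked actions with hat $\kappa_i$. Among these choose disjoint sets $C_i^1,\dots,C_i^M$, each of size $|C_i|$, and put $C_i^0=C_i$. We call the elements of $C_i^k$ *versions of index $k$*. All versions belonging to player $i$ have hat $\kappa_i$ and guess $\pi$.

For $k\ge1$, let $\tau_k$ be a relabeling that, for each $i\in S$, swaps $C_i^0$ with $C_i^k$ along a bijection and fixes all other actions. It is an involution, and it preserves hats and guesses. Let $\tau_0$ be the identity.

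Let $I(o)$ be the set of indices of the versions occurring in $o$. Define

$$u''(o)=\begin{cases}u'(\tau_ko)&\text{if }I(o)=\{k\},\\u'(o)&\text{if }|I(o)|\ne1.\end{cases}$$

Since each $\tau_k$ preserves hats and guesses, $u''\in\mathcal C$.

*Claim. If $c\in C$, $o\in B(c,R)$ and $1\le k\le M$, then $u''(\tau_ko)=u'(o)$.*

If $I(o)$ is empty or equals $\{0\}$, the claim follows directly from the definition of $u''$.

In each of the two remaining cases, we compare the payoffs of $u'$ at two outcomes that have the same hats and guesses and contain a marked action. Either both are settled, and then their payoffs agree, or both follow the rank rule. So it suffices to show that the rank rule treats them alike.

*Case 1: $|I(o)|\ge2$.* Then $|I(\tau_ko)|\ge2$ as well, so $u''(\tau_ko)=u'(\tau_ko)$. We compare $o$ with $\tau_ko$.

Both contain a version of nonzero index, so the veto $(\ell,\kappa)$ is present in both. Two versions belonging to one player differ in no other veto. Hence the same vetoes are present in both outcomes.

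Every version of player $i$ has hat $\kappa_i$ and rank at least $\ell$. The veto $(\ell,\kappa)$ therefore makes that player's effective rank independent of which version it uses. Players who use no version have the same action in both outcomes. So all effective ranks agree.

*Case 2: $I(o)=\{m\}$ with $m\ge1$.* If $m\ne k$, then $\tau_ko=o$. If $m=k$, then $I(\tau_ko)=\{0\}$. Either way $u''(\tau_ko)=u'(\tau_mo)$, and we compare $o$ with $\tau_mo$.

The outcome $o$ has no version of index $0$, so it differs from $c$ in every coordinate of $S$. Since $\operatorname{dist}(o,c)\le R$, we must have $|S|=R$ and $\ell=1$, and $o$ agrees with $c$ outside $S$. All players outside $S$ thus have rank $0$. At both outcomes $P_1\subseteq S$, so the rank rule awards the outcome to $P_1$.

The set $P_1$ depends only on the hats, on which ranks are positive, and on the present vetoes of level $0$. Since $\ell=1$, the relabeling $\tau_m$ changes none of these. This proves the claim.

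**Step 6: the contradiction.** By the claim, $\tau_ku''$ agrees with $u'$ on $B(c,R)$ for every $c\in C$. Symmetry and locality give

$$F^{u''}(\tau_kc)=F^{\tau_ku''}(c)=F^{u'}(c).$$

The sets $\tau_1C,\dots,\tau_MC$ lie in $H_\kappa$, and they are disjoint because $S$ is nonempty. By (4),

$$F^{u''}(H_\kappa)\ \ge\ M\eta W/(pL)^N\ \ge\ 2W.$$

This contradicts the choice of $W$. ∎

### Proof of Theorem 2

We use two published facts.

- For every $t$ there is a finite tournament in which, for every set of at most $t$ vertices, some vertex beats all members of the set (Erdős, 1963).
- For every even $d\ge4$ and all sufficiently large $N$, some $d$-regular multigraph on $N$ vertices has all nontrivial adjacency eigenvalues at most $2\sqrt d$ in absolute value (Friedman, 2008).

The second fact gives $D=D(\rho)$ and, for every $N$, a symmetric stochastic $N\times N$ matrix $P$ with at most $D$ nonzero entries per row such that

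$$\|Px\|_2\le\rho\|x\|_2\quad\text{whenever }\textstyle\sum_ix_i=0.\tag{5}$$

For large $N$, take the normalized adjacency matrix with $d\ge4/\rho^2$. For the finitely many remaining $N$, take all entries equal to $1/N$.

Fix a tournament as in the first fact with $t=D+1$. Call its vertex set $Q$ and its vertices *colors*. Note that $\rho N\ge R\ge1$.

Given one color for each player, say that player $i$ *leads* if the players $j$ whose colors are not beaten by the color of $i$ have total weight $\sum_jP_{ij}\le6\rho$. This sum includes $j=i$.

**Lemma 2.** *(i) At most $13\rho N$ players lead. (ii) $P_{ii}\le2\rho$ for every $i$. (iii) If $E$ is a set of at most $2\rho N$ players, then $(P\mathbf 1_E)_i>4\rho$ for at most $\rho N/2$ players $i$.*

*Proof.* Let $U$ be the set of leaders. For any $i,j\in U$, at least one of their colors fails to beat the other. As $P$ is symmetric, $\mathbf 1_U^\top P\mathbf 1_U\le12\rho|U|$. By (5), the left side is at least $|U|^2/N-\rho|U|$. This gives (i).

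By (5), $P_{ii}\le1/N+\rho\le2\rho$, which is (ii).

Finally, (5) gives $\|P\mathbf 1_E-(|E|/N)\mathbf 1\|_2^2\le\rho^2|E|$. Each player counted in (iii) contributes more than $4\rho^2$ to the left side, so there are at most $|E|/4$ of them. ∎

A *coloring* is a tuple $\chi=(\chi_1,\dots,\chi_N)$ of maps $\chi_i:[A]\to Q$.

**Lemma 3.** *Let $\lambda\ge2$ and $1\le k\le N$ be integers, and let $Y\subseteq[A]^N$ satisfy $|Y|>\binom Nk\lambda^kA^{N-k}$. Then there is $Y'\subseteq Y$ with $|Y'|\le\lambda^N$ such that a uniformly random coloring has the following property, except with probability $(2|Q|)^N(1-1/|Q|)^{\lambda k}$. For every $\beta\in Q^N$, some $y\in Y'$ has $\chi_i(y_i)\ne\beta_i$ for fewer than $2k$ players.*

*Proof.* Call a nonempty subset of $[A]^n$ a *$k$-tree* if, in its prefix tree, every internal node has either one child or $\lambda$ children, and every path from the root to a leaf contains fewer than $k$ nodes with one child.

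We first show that a set $Y\subseteq[A]^n$ containing no $k$-tree has at most $\binom nk\lambda^kA^{n-k}$ elements. This is clear when $k=0$ or $n=0$. Otherwise, split $Y$ into sections according to the first symbol. No section contains a $(k-1)$-tree, and fewer than $\lambda$ sections contain a $k$-tree. By induction,

$$|Y|\le\lambda\binom{n-1}{k-1}\lambda^{k-1}A^{n-k}+A\binom{n-1}k\lambda^kA^{n-1-k}=\binom nk\lambda^kA^{n-k}.$$

So the given $Y$ contains a $k$-tree $Y'$, and $|Y'|\le\lambda^N$.

Fix $\beta$ and walk down this tree, choosing at step $i$ a child of color $\beta_i$ whenever one exists, and the first child otherwise. Given $\chi_1,\dots,\chi_{i-1}$, a step from a branching node fails to find the color with probability $(1-1/|Q|)^\lambda$. The probability of at least $k$ such failures is at most $2^N(1-1/|Q|)^{\lambda k}$. With fewer failures, the leaf has fewer than $2k$ mismatches. A union bound over $\beta$ completes the proof. ∎

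**Parameters.** Set

$$k=\lceil\rho N\rceil,\quad m=2k+2R+2,\quad n=A^{N-2R-2-k},\quad\lambda=\lceil A^{\rho/8}\rceil,\quad\zeta=A^{-k/8}.$$

Then $k\le2\rho N$ and $m\le8\rho N<N$. Also $N\le k/\rho$ and $\lambda^k\le\lambda^N\le2^NA^{k/8}$. Once $A$ exceeds a constant depending only on $\rho$, we have $(1-1/|Q|)^\lambda\le1/A$ and

$$2^N\lambda^kA^{-k}\le\zeta,\qquad(2|Q|)^N\Big(1-\frac1{|Q|}\Big)^{\lambda k}\le\frac\zeta2,\qquad\frac{\zeta A^k}{2(2\lambda)^N}\ge\frac1\zeta,\tag{6}$$

as well as $4\zeta\le\rho$ and $11\zeta\le A^{-k/10}$. This determines $A_1(\rho)$.

**The distribution.** A *seed* is a pair $s=(\chi,b)$ consisting of a coloring and an outcome. Let $\operatorname{agr}(a,b)=N-\operatorname{dist}(a,b)$. In the game $u^s$, player $i$ wins at $a$ exactly when at least one of the following holds:

- $i$ leads under the colors $\chi_1(a_1),\dots,\chi_N(a_N)$;
- $a_i=b_i$ and $\operatorname{agr}(a,b)\le m$.

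By Lemma 2(i), at most $13\rho N+m\le21\rho N$ players win at any outcome. Let $Z_s=\{a:\operatorname{agr}(a,b)\ge m\}$. Its size $z$ does not depend on $s$, and $z\le2^NA^{N-m}$.

For an outcome $c$, fix a color $\beta_i(s,c)$ that beats $\chi_i(c_i)$ and every $\chi_j(c_j)$ with $P_{ij}>0$. Say that an outcome $y$ *answers* $(s,c)$ if $\chi_i(y_i)\ne\beta_i(s,c)$ for fewer than $2k$ players. Since $\beta_i(s,c)\ne\chi_i(c_i)$, this implies $\operatorname{agr}(y,c)<2k$.

To sample $u\sim\xi$, draw independent uniform seeds $s_0,\dots,s_n$. From now on, $b$ denotes the outcome in $s_0$. For $j\ge1$, draw $c_j$ uniformly from $Z_{s_j}$. The points $c_j$ are then independent and uniform on $\mathcal A$.

*Keep* the index $j\ge1$ if $b$ answers $(s_j,c_j)$ and no other $c_{j'}$ lies within distance $2R+2$ of $c_j$. Let $u$ equal $u^{s_j}$ on $B(c_j,R)$ for each kept $j$, and let it equal $u^{s_0}$ elsewhere. These balls are disjoint.

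**Low regret requires mass on $Z_{s_0}$.** Fix $a\notin Z_{s_0}$ and consider the deviations $o^i=(b_i,a_{-i})$. If $o^i$ lies outside the planted balls, then $i$ wins there, since $\operatorname{agr}(o^i,b)\le m$.

At most one kept center $c_j$ is within distance $R+1$ of $a$, and any $o^i$ in a planted ball lies in the ball of that center. Let $\chi$ be the coloring of $s_j$, and let $E$ be the set of coordinates where $a$ and $c_j$ differ. Then $|E|\le R+1\le2\rho N$.

Suppose $\chi_i(b_i)=\beta_i(s_j,c_j)$ and $(P\mathbf 1_E)_i\le4\rho$. At $o^i$, the color of $i$ beats the color of every player of positive weight outside $E\cup\{i\}$. By Lemma 2(ii), player $i$ leads. By Lemma 2(iii), at most $2k+\rho N/2\le5\rho N$ players fail one of the two suppositions.

Averaging these deviations over $i$ shows that every distribution $\sigma$ satisfies

$$\operatorname{Regret}^u(\sigma)\ge(1-5\rho)\big(1-\sigma(Z_{s_0})\big)-21\rho\ge1-26\rho-\sigma(Z_{s_0}).\tag{7}$$

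It remains to show, for a fixed model $F$, that $\sigma_F^u(Z_{s_0})\le4\zeta$ except with probability $11\zeta$.

**Heavy seeds.** Put $W(s)=F^{u^s}(Z_s)$. Every kept center agrees with $b$ in fewer than $2k$ places, so it is at distance greater than $2R$ from $Z_{s_0}$. By locality,

$$F^u(Z_{s_0})=W(s_0).\tag{8}$$

Order the seeds by decreasing $W$, and let $\mathcal H$ be the shortest initial segment of probability at least $\zeta$. There are at least $1/\zeta$ seeds, so its probability is at most $2\zeta$.

Choose a distribution $q_s$ on $Z_s$ with $F^{u^s}(c)=W(s)q_s(c)$ for all $c\in Z_s$. Define

$$f(y)=\mathbb E_s\Big[\mathbf 1_{\mathcal H}(s)\;q_s\{c:y\text{ answers }(s,c)\}\Big],\qquad Y=\Big\{y:f(y)<\frac\zeta{2\lambda^N}\Big\}.$$

We claim that $|Y|\le\zeta A^N$. Otherwise, by (6), Lemma 3 supplies a set $Y'\subseteq Y$. With probability at least $\zeta/2$, a seed $s$ lies in $\mathcal H$ and its coloring has the property in the lemma. For such a seed, every pair $(s,c)$ is answered by some $y\in Y'$. Hence $\sum_{y\in Y'}f(y)\ge\zeta/2$. This contradicts $|Y'|\le\lambda^N$ and the definition of $Y$.

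**The planted views outweigh $Z_{s_0}$.** Except with probability $3\zeta$, we have $s_0\notin\mathcal H$ and $b\notin Y$. Condition on such an $s_0$, and set

$$X_j=\mathbf 1_{\mathcal H}(s_j)\;q_{s_j}(c_j)\;\mathbf 1[b\text{ answers }(s_j,c_j)].$$

These variables are independent and lie in $[0,1]$. By (6),

$$\mu:=\mathbb E\sum_jX_j=\frac{nf(b)}z\ge\frac{\zeta A^k}{2(2\lambda)^N}\ge\frac1\zeta.$$

Their sum has variance at most $\mu$. By Chebyshev's inequality, it is at least $\mu/2$ except with probability $4/\mu\le4\zeta$.

Given $(s_j,c_j)$, another center falls within distance $2R+2$ of $c_j$ with probability at most $n\,2^NA^{2R+2-N}=2^NA^{-k}\le\zeta$. By Markov's inequality, such indices contribute at most $\mu/4$ to the sum, except with probability $4\zeta$.

Outside these events, the kept indices contribute at least $\mu/4$. A kept index with $X_j>0$ has $s_j\in\mathcal H$, so by locality

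$$F^u(c_j)=W(s_j)X_j\ge W(s_0)X_j.$$

Kept centers are distinct, and therefore $F^u(\mathcal A)\ge W(s_0)/(4\zeta)$. Together with (8), this gives $\sigma_F^u(Z_{s_0})\le4\zeta\le\rho$.

By (7), the regret is at least $1-27\rho$. The total failure probability is at most $11\zeta\le A^{-\rho N/10}$. ∎

### Proof of Theorem 3

Write the actions as $\{0,1\}$. Suppose that $F$ has regret at most $1/2-\delta$ in every game with payoffs in $\{0,1\}$. By Lemma 1, assume that $F$ is symmetric.

Take $\gamma\le1/42$. Let $I$ be a set of $40R$ players, and let $J$ contain the other $t=N-40R\ge2R$ players. Define a game $u$ as follows. The players of $I$ form $20R$ pairs, and each pair plays matching pennies. A player $j\in J$ wins exactly when $a_j=1$.

Under $\sigma_F^u$, each player of $J$ plays $1$ with probability at least $1/2+\delta$. So with probability at least $\delta/2$, the fraction of ones in $a_J$ is at least $1/2+\delta/2$. By Hoeffding's inequality, there are at most $2^Ne^{-\delta^2t/2}$ such outcomes. Hence some outcome $c$ satisfies

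$$F^u(c)\ge\tfrac\delta2\,2^{-N}e^{\delta^2t/2}F^u(\mathcal A).$$

Greedily choose a set $K$ of binary vectors supported on $J$, with pairwise distances greater than $2R$ and $|K|\ge2^t\big(et/(2R)\big)^{-2R}$. Let $v(a)=u(a\oplus y)$ on $B(c\oplus y,R)$ for each $y\in K$, and let $v=u$ elsewhere.

Symmetry and locality give $F^v(c\oplus y)=F^u(c)$ for all $y\in K$. Therefore

$$\frac{F^v(\mathcal A)}{F^u(\mathcal A)}\ \ge\ \frac\delta2\,2^{-40R}\Big(\frac{et}{2R}\Big)^{-2R}e^{\delta^2t/2}.$$

Since $1\le R\le\gamma N$, this ratio is at least $10$ when $\gamma$ is small enough in terms of $\delta$.

An outcome with $\operatorname{dist}(a_I,c_I)>2R$ sees none of the planted balls, so its score is the same in $u$ and $v$. Such outcomes have total probability at most $1/10$ under $\sigma_F^v$.

The players of $I$ have the same payoffs in $u$ and $v$. Consider the $20R$ players of $I$ who lose at $c$, and let each such player $i$ deviate to $1-c_i$. If $\operatorname{dist}(a_I,c_I)\le2R$, then at least $18R$ of these deviations gain $1$ at $a$, and the rest lose at most $1$. Their average gain is then at least $0.8$. Hence

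$$\operatorname{Regret}^v(\sigma_F^v)\ge0.9\cdot0.8-0.1>\tfrac12,$$

a contradiction. ∎
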